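# Hidden Convexity and Finite Differences in Infinitely Constrained Problems with Hysteretic Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the peak response of a finite-dimensional elastoplastic structure, over a finite time interval, depends on the design. Suppose that the yield set is piecewise smooth and has no obtuse corner. We prove that every peak displacement is then a difference of two convex functions of the design. Both functions are obtained from one simulation, and their Lipschitz constants depend on the ground motion only through its peak velocity. The condition on corners is also necessary, among piecewise smooth convex yield sets with independent active normals. At an obtuse polyhedral corner, every 1-Lipschitz function of one variable occurs as a peak displacement, up to a fixed scale and an affine term. Without obtuse corners, difference formulas are first-order accurate in the mean. Given the constants of the decomposition, a deterministic algorithm based on local variations then finds an approximately stationary point, in Goldstein's sense, in polynomially many simulations.

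## I. Introduction

Specifications on the transient response of a structure lead to problems of the form

$$\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},\qquad f^j(z)=\max_{t\in\Omega}\phi^j(z,t), \tag{1}$$

where $z\in\mathbb R^n$ is the design and $\Omega=[0,T]$. Trahan and Polak [1] solved (1) from function values alone, by combining local variations with feasible directions steps built on difference formulas. One of their motives was the design of hysteretic structures against earthquakes, for which the sensitivity equations [2] are hard to program. Their convergence proof assumes that $\nabla_z\phi^j$ exists and is continuous.

Hysteretic structures violate this assumption. Take a unit mass on an elastic–perfectly plastic spring of unit stiffness and strength, started from the unstressed position with velocity $z$. For $z\le1$ the displacement is $q=z\sin t$. For $z$ slightly above $1$ the spring yields by $(z^2-1)/2$, and the mass then oscillates with unit amplitude. Near $z=1$, therefore,

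$$\max_{0\le t\le2\pi}\,(-q(t))=\min\{z,\ (3-z^2)/2\}. \tag{2}$$

No maximum of the kind considered in [1] has such a concave corner. Moreover, the size of a load puts no bound on the number of yield events that it causes. The response is Lipschitz in the design, but this gives no estimate for the error of a difference formula. So it is unclear what kind of function a hysteretic constraint is, and whether it can safely be differenced.

We show that the answer is decided by the angles of the yield set.

* Without obtuse corners, a discounted integral of the plastic flow, plus a quadratic, is a convex function $\Gamma$ of the design. A multiple of $\Gamma$ convexifies every displacement at all times simultaneously, and hence also its peak (Theorem 1). This covers intervals, smooth surfaces such as that of von Mises, and any assembly of such elements. The ground velocity need only be bounded and measurable.
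* One obtuse corner destroys this property (Theorem 2). At an obtuse polyhedral corner, such as those of the Tresca hexagon, the peak displacement of one fixed structure can be an essentially arbitrary Lipschitz function of a scalar design parameter (Theorem 3).
* In the first case, local variations can locate points at which difference formulas are certified to be accurate. This gives a deterministic phase I–phase II algorithm with a polynomial bound on the number of simulations (Theorem 4). It uses the values of $\Gamma$ as well as those of the $f^j$, and it takes the constants of Theorem 1 as data.

The closest earlier work concerns hysteresis and reflection operators with a prescribed input. Brokate and Krejčí [3] differentiate the scalar play operator by reducing it to running maxima. For the reflection map of Harrison and Reiman [4], whose matrix is a constant M-matrix, the accumulated reflection is convex in the input. Its directional derivatives are studied in [5], and those for more general polyhedra, under a condition on the path, in [6]. Pointwise convexity is also used in [7]. This convexity is the starting point of our proof. It does not survive feedback through the equations of motion, as (2) shows.

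For Lipschitz vector fields, semismoothness and path differentiability pass to the flow [8, 9], and piecewise analyticity bounds the number of switchings [10]. The vector fields considered here are discontinuous, and their dependence on time is only measurable. To our knowledge, the decomposition for the coupled system and its converse are new. The use of a convex control function goes back to [11, 12].

Our algorithm seeks stationarity in the sense of Goldstein [13]. For general Lipschitz functions, randomized methods achieve this at polynomial cost [14], also from function values [15] and with constraints [16]. Deterministic methods need exponentially many queries in $n$, even when given subgradients [17]. Kong and Lewis [18] give a deterministic method for differences of convex functions, using a directional subgradient oracle. Our algorithm needs no such oracle, although its bound is larger than the randomized ones.

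## II. Definitions and Assumptions

The design ranges over a compact convex set $S\subset\mathbb R^n$. Design parameters that enter the coefficients are appended to the state $x\in\mathbb R^d$, with zero time derivative. We are given yield functions $c_i$ and flow directions $b_i$, $i=1,\dots,k$. Let $X=\{x\mid c_i(x)\le0 \text{ for all } i\}$.

A *motion* is an absolutely continuous $x:\Omega\to X$, with integrable multipliers $\lambda_i\ge0$, such that almost everywhere

$$\dot x=F(t,x)-\sum_i\lambda_ib_i(x),\qquad \lambda_ic_i(x)=0,\qquad x(0)=x^0(z). \tag{3}$$

Let $B$ be the matrix with columns $b_i$, and define

$$y_i(t)=\int_0^t\lambda_i,\qquad G_{ij}(x)=\langle\nabla c_i(x),b_j(x)\rangle,\qquad J_\eta(x)=\{i\mid c_i(x)\ge-\eta\}.$$

The functions in (1) are $\phi^j(z,t)=H^j(t,x(t;z))$, $j=0,\dots,m$. A smooth cost or an ordinary constraint is the case in which $H^j$ depends only on the design components of $x$.

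**Assumption 1.** There is a compact convex set $Y$ such that each $z\in S$ has a motion lying in $Y$. The functions $c_i,b_i$ have Lipschitz first derivatives on a neighborhood of $Y$, and $x^0$ has a Lipschitz first derivative on $S$. □

**Assumption 2.** There are a number $L$ and a real function $\kappa(t,x)$ with the following properties. On $\Omega\times Y$, both $F$ and $\kappa$ are measurable in $t$, bounded by $L$, and $L$-Lipschitz in $x$. For each component $F_l$, the functions $\kappa(t,x)+L|x|^2\pm F_l(t,x)$ are convex in $x\in Y$. □

If $D_xF$ is uniformly Lipschitz in $x$, one takes $\kappa=0$. A nonzero $\kappa$ admits absolute values, such as those in the Bouc–Wen law.

**Assumption 3.** At each $x\in X$ in a neighborhood of $Y$, the matrix $(G_{ij}(x))_{i,j\in J_0(x)}$ has positive principal minors and nonpositive off-diagonal entries. □

**Assumption 4.** Each $H^j$ is continuous. On $\Omega\times Y$, its gradient $\nabla_xH^j$ is bounded by $L$ and is $L$-Lipschitz in $x$, and $\langle\nabla_xH^j,b_i\rangle\le0$ for all $i$. □

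To interpret these hypotheses, consider a structure with relative displacements $q$, absolute velocities $v$, element stresses $r_e$ and ground velocity $p$:

$$\dot q=v-p(t),\qquad \mathsf M\dot v=-\mathsf C\dot q-\sum_eE_e^{\mathsf T}r_e,\qquad \dot r_e=D_e\Big(E_e\dot q-\sum_i\lambda_i\nabla_{r_e}c_i\Big). \tag{4}$$

The data depend smoothly on $z$, the matrices $\mathsf M$ and $D_e$ are symmetric positive definite, and each $c_i$ involves the stresses of one element. For convex yield sets with independent active normals, motions exist, are unique, and are bounded in terms of $\sup|p|$, by the theory of maximal monotone operators [19]. The number $L$ also depends on $p$ only through $\sup|p|$.

For yield functions of different elements, $G_{ij}=0$. Within one element, $G_{ij}=\nabla c_i^{\mathsf T}D_e\nabla c_j$. So Assumption 3 says that the active normals are independent and that no corner is obtuse in the metric of elastic energy. Assumption 4 holds, with zero inner products, for displacements, story drifts and absolute velocities. It also holds for accumulated plastic flow, appended to the state.

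In Section III and Appendix A, $C$ denotes constants that depend on $F$ and $\kappa$ only through $L$ and $Y$. We often use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

## III. A Convexity Theorem

Assumptions 1–4 are in force in this section. The first two lemmas are proved in Appendix A.

**Lemma 1.** There are $\eta>0$ and Lipschitz functions $\alpha_i>0$, $\beta_i\ge0$ on $X\cap Y$ such that, for $x\in X\cap Y$ and $i\in J_\eta(x)$,

$$G_{ii}\alpha_i-\sum_{j\in J_\eta(x),\,j\ne i}|G_{ij}|\alpha_j\ge1,\qquad G_{ii}\beta_i-\sum_{j\ne i}|G_{ji}|\beta_j\ge1. \tag{5}$$

Moreover, on $X\cap Y$,

$$G_{ij}(x)\le C|c_j(x)|\qquad\text{if } c_i(x)=0 \text{ and } j\ne i. \quad\square \tag{6}$$

**Lemma 2.** The multipliers of a motion in $Y$ are bounded by $C$ almost everywhere. Two motions in $Y$, with designs $z$ and $\tilde z$, satisfy

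$$\max_{t\in\Omega}|x(t)-\tilde x(t)|+\int_0^T\|\lambda-\tilde\lambda\|_1\,dt\le C|z-\tilde z|.\quad\square \tag{7}$$

In particular, $x(t;z)$ and $y(t;z)$ are well defined and Lipschitz in $(t,z)$.

**Theorem 1.** Under Assumptions 1–4 there are positive constants $A,\gamma,M$ such that

$$\Gamma(z)=|z|^2+\int_0^Te^{-\gamma t}\Big[A\sum_iy_i(t;z)+\kappa(t,x(t;z))\Big]dt \tag{8}$$

is convex on $S$, and the following hold for every $t\in\Omega$.

(a) The function $M\Gamma+\phi^j(\cdot,t)$ is convex. Hence $M\Gamma+f^j$ is convex.

(b) If $\langle\nabla_xH^j,b_i\rangle\equiv0$ for all $i$, then $M\Gamma-\phi^j(\cdot,t)$ is also convex.

(c) For every component $x_l$ of the state, both functions $M\Gamma+A\sum_iy_i(t;\cdot)\pm x_l(t;\cdot)$ are convex.

The constants $A,\gamma,M$, and Lipschitz constants for all these functions, depend on $F$ and $\kappa$ only through $L$ and $Y$.

*Proof.* Fix three designs $z_0$ and $z_\pm=z_0\pm s$ in $S$. For any quantity $a$ that depends on the design, write $\Delta a=a_++a_--2a_0$. By Lemma 2, every map $g$ with a Lipschitz derivative satisfies

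$$|\Delta[g(x)]-Dg(x_0)\Delta x|\le C|s|^2. \tag{9}$$

Apply the convexity in Assumption 2 at $x_+$, $x_-$ and their midpoint, which is at distance $|\Delta x|/2$ from $x_0$. This gives

$$\|\Delta F\|_\infty\le\Delta\kappa+C(|\Delta x|+|s|^2). \tag{10}$$

We estimate all second differences in terms of the nondecreasing function

$$E(t)=|s|^2+\int_0^t\big(\|\Delta y\|_1+|\Delta x|+\|\Delta F\|_\infty\big).$$

*Step 1: the state is controlled by the plastic flow.* Let $\xi=\Delta x+B_0\Delta y$, where $B_0=B(x_0(t))$. From (3),

$$\dot\xi=\Delta F+\dot B_0\Delta y-(\Delta B)\lambda_0-\sum_\pm(B_\pm-B_0)(\lambda_\pm-\lambda_0).$$

Here $\dot B_0$ and $\lambda_0$ are bounded, and $|\Delta B|\le C(|\Delta x|+|s|^2)$ by (9). By (7), the norm of the last term has integral at most $C|s|^2$. Since $|\xi(0)|\le C|s|^2$, we obtain

$$|\Delta x+B_0\Delta y|\le CE\qquad\text{on }\Omega. \tag{11}$$

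*Step 2: inactive yield conditions.* We claim that

$$|c_j(x_0(t))|\,|\Delta y_j(t)|\le CE(t). \tag{12}$$

Let $a=|c_j(x_0(t))|$. There is a constant $C_1$ such that, on each of the three motions, the value of $c_j$ at time $t'$ differs from $-a$ by at most $C_1(|s|+|t-t'|)$. If $a\le2C_1|s|$, then (12) follows from $|\Delta y_j|\le C|s|$.

Otherwise $c_j<0$ on all three motions during $[t-a/(2C_1),t]\cap\Omega$, so $\Delta y_j$ is constant there. If this interval contains $0$, the constant is zero. If it does not, then $a|\Delta y_j(t)|/(2C_1)\le\int_0^t|\Delta y_j|\le E(t)$. This proves (12).

*Step 3: a one-sided bound.* We claim that

$$\Delta y_i(t_1)\ge-CE(t_1)\qquad\text{for all } i \text{ and } t_1\in\Omega. \tag{13}$$

Choose $C_2\ge0$ so that each $W_j(t)=e^{C_2t}\alpha_j(x_0(t))$ is nondecreasing. Let $\mu$ be the maximum of $-\Delta y_j(t)/W_j(t)$ over all $j$ and all $t\le t_1$. We may suppose that $\mu>0$. Let $t>0$ be the first time at which the maximum is attained, say by the index $i$.

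If $c_i(x_0(t))<0$, the middle motion has zero $i$th multiplier near $t$. Then $\Delta y_i$ is nondecreasing near $t$, and the positive function $-\Delta y_i/W_i$ is nonincreasing. This contradicts the choice of $t$.

Hence $c_i(x_0(t))=0$, and $\Delta c_i=c_i(x_+)+c_i(x_-)\le0$. By (9) and (11), with $G$ evaluated at $x_0(t)$,

$$\sum_jG_{ij}\Delta y_j(t)\ge-CE(t).$$

Consider an index $j\ne i$. If $G_{ij}>0$ or $j\notin J_\eta(x_0(t))$, then $|G_{ij}|\le C|c_j|$, by (6) in the first case and because $|c_j|>\eta$ in the second. So $|G_{ij}\Delta y_j|\le CE(t)$ by (12). For every other $j\ne i$ we have $G_{ij}\le0$, and so $G_{ij}\Delta y_j\le\mu|G_{ij}|W_j$. Therefore, by (5),

$$-CE(t)\le-\mu\Big(G_{ii}W_i-\sum_{j\in J_\eta,\,j\ne i}|G_{ij}|W_j\Big)\le-\mu .$$

Thus $\mu\le CE(t_1)$, which proves (13).

*Step 4: removing the absolute values.* By (13),

$$\|\Delta y\|_1\le\sum_i\Delta y_i+CE. \tag{14}$$

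By (10) and (11), there is a constant $A$ such that

$$|\Delta x|\le A\|\Delta y\|_1+CE,\qquad \dot E\le\Delta\kappa+A\|\Delta y\|_1+CE. \tag{15}$$

Substituting (14), we find $\gamma$ such that $\dot E\le\gamma E+\Delta[A\sum_iy_i+\kappa]$ almost everywhere. Multiply by $e^{-\gamma t}$ and integrate. Since $E(0)=|s|^2\le\Delta|z|^2$, this yields

$$0\le E(t)\le E(T)\le e^{\gamma T}\Delta\Gamma. \tag{16}$$

So $\Gamma$ is midpoint convex. It is Lipschitz by Lemma 2, and hence convex.

By (9), (11), (13) and Assumption 4,

$$\Delta\phi^j\ge-\sum_i\langle\nabla_xH^j,b_i\rangle\Delta y_i-CE\ge-CE.$$

With (16), this proves (a) for $M$ large enough. Part (b) is (a) applied to $-H^j$. Part (c) follows from (14), the first inequality in (15), and (16). □

The sign condition in Assumption 4 cannot be dropped. Take $\dot x=1-\lambda$, $x\le0$, $x(0)=-z$ with $z\in[0,T]$, and $H=2x-t+h(t)$, where $h$ is any 1-Lipschitz function. The peak occurs at $t=z$ and equals $h(z)-z$.

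## IV. Obtuse Corners

We now consider the simplest instance of (4), a unit mass attached to one element with a convex yield set $P$:

$$\dot q=v-p(t),\qquad\dot v=-r,\qquad\dot r\in\dot q-N_P(r),\qquad q(0)=v(0)=0,\quad r(0)=r^0(z). \tag{17}$$

Here $N_P$ is the normal cone, and the scalar design $z$ sets the prestress. For a unit vector $w$, the peak displacement is $f(z)=\max_{t\in\Omega}\langle w,q(t;z)\rangle$. An *obtuse corner* of $P$ is a point at which two active yield functions have gradients with a positive inner product.

**Theorem 2.** Let $P=\{r\mid c_i(r)\le0,\ i=1,\dots,k\}$, where the $c_i$ are convex and $C^2$, and the active gradients are linearly independent at each point of $P$. The following are equivalent.

(i) $P$ has no obtuse corner.

(ii) For every $T$, every bounded measurable $p$, every $w$, and every $C^2$ curve $r^0:[0,\ell]\to P$, the function $f$ is a difference of two Lipschitz convex functions on $[0,\ell]$.

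*Proof.* For (17), $G$ is the Gram matrix of the gradients. So (i) gives Assumption 3, and (ii) follows from Theorem 1.

Suppose that (i) fails at $r^*$, for the indices $1$ and $2$. By linear independence, we can move $r^*$ slightly so that no other index is active. Let $a_1,a_2$ be the outward unit normals at $r^*$, and put

$$g=\langle a_1,a_2\rangle\in(0,1),\quad\sigma=\sqrt{1-g^2},\quad u=\frac{a_2-ga_1}{\sigma},\quad w=\frac{ga_2-a_1}{\sigma},\quad d_\theta=u+\frac g\sigma\theta a_1 .$$

The unit vector $u$ is tangent to the first face and points toward the corner. The unit vector $w$ is tangent to the second face and points away from it. We have $\langle w,u\rangle=g$ and $\langle w,a_1\rangle=-\sigma$. For $\theta\ge0$,

$$\langle a_1,d_\theta\rangle=g\theta/\sigma,\qquad\langle a_2,d_\theta\rangle\ge\sigma,\qquad\langle w,d_\theta\rangle=g(1-\theta). \tag{18}$$

Let $r^0$ be a $C^2$ curve in the first face, starting at $r^*$ with derivative $-u$. Let $p(t)=-d_{\theta(t)}$, where $\theta$ equals $1/4$ and $3/4$ alternately on the intervals $(2^{-j-1},2^{-j}]$. For $i=1,2$, let $V_i(t,x)$ be the vector field on $x=(q,v,r)$ obtained from (17) by taking $\dot r$ to be the projection of $\dot q$ onto $\nabla c_i(r)^\perp$. It is $C^1$ in $x$.

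For small $T$ and $z$, the stress stays near $r^*$ and $\dot q$ stays near $d_\theta$. By (18), the multiplier on either face is then positive. Along $V_1$, $\dot r$ is near $u$, so $c_2$ increases at a rate bounded away from zero. Along $V_2$, $\dot r$ is near $g(1-\theta)w$, so $c_1$ decreases. The motion therefore follows a solution $x_1(t;z)$ of $V_1$ until the time $t_z$ at which $c_2=0$, and follows $V_2$ afterward. The time $t_z$ is continuous and strictly increasing in $z$, with $t_0=0$. Also $\langle w,\dot q\rangle>0$, so $f(z)=\langle w,q(T;z)\rangle$.

Let $\Psi(t,x)$ be the state reached at time $T$ along $V_2$, starting from $x$ at time $t$. If $t_z$ is not a jump of $\theta$, the implicit function theorem gives

$$\frac{d}{dz}x(T;z)=D_x\Psi\,\Big[\partial_zx_1+(V_1-V_2)\frac{dt_z}{dz}\Big],$$

with all terms evaluated at the switch. Let $z\to0$ through such points, with $\theta(t_z)=\theta$ fixed. Then $\partial_zx_1\to(0,0,-u)$ and $dt_z/dz\to1$, so the bracket tends to $(0,0,-g(1-\theta)w)$.

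In the linearization of $V_2$, the initial perturbation $(0,0,w)$ produces a stress perturbation $w+O(t)$, and hence a final displacement $-T^2w/2+O(T^3)$. Thus $f'(z)\to g(1-\theta)k_0$, where $k_0=T^2/2+O(T^3)$ does not depend on which value of $\theta$ was fixed. For small $T$, the derivative $f'$ therefore has two distinct limit points at $0$. This is impossible for a difference of Lipschitz convex functions. □

At a polyhedral corner the loss of regularity is complete.

**Theorem 3.** Let $P$ be a convex polyhedron with two facets that meet, in a face of codimension two, at an obtuse dihedral angle. There are positive numbers $T,\ell,c,L$, a unit vector $w$ and an affine map $r^0:[0,\ell]\to P$ with the following properties.

(a) For every 1-Lipschitz $h:[0,\ell]\to\mathbb R$ with $h(0)=0$, there is a measurable $p$ with $|p|\le L$ for which

$$f(z)=f(0)+c\,(4z+h(z)),\qquad0\le z\le\ell. \tag{19}$$

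(b) There is a $C^\infty$ function $p$ for which $f$ has no right derivative at $0$.

*Proof.* Take $r^*$ in the relative interior of the common face. Define $g,\sigma,u,w,d_\theta$ as above, and let $r^0(z)=r^*-zu$. In this proof $C$ depends only on $g$.

Let $T\le1/2$. Let $\zeta\in C^\infty[0,T]$ satisfy $\zeta(0)=0$ and $0<\zeta\le\dot\zeta\le1$ on $(0,T]$, and let $\theta:\Omega\to[0,7/8]$ be measurable. Define

$$\mu=\frac g\sigma\,\theta\dot\zeta\cos t,\qquad\bar r=r^*+(\zeta\cos t)u,\qquad\bar v=-\int_0^t\bar r,\qquad p=\bar v-\dot{\bar r}-\mu a_1 .$$

Then $|p|$ is bounded independently of $\zeta$ and $\theta$. For $0\le z\le\zeta(T)$, put $t_z=\zeta^{-1}(z)$.

For $t\le t_z$, set $r=\bar r-(z\cos t)u$ and $v=\bar v+(z\sin t)u$. Then

$$\dot v=-r,\qquad\dot q=\big(\dot\zeta\cos t+(z-\zeta)\sin t\big)u+\mu a_1,\qquad\dot r=\dot q-\mu a_1 .$$

For small $T$ this is a motion in the first facet, with multiplier $\mu$ and with $\langle w,\dot q\rangle\ge0$. It reaches $r^*$ at time $t_z$.

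For $t\ge t_z$, continue by the linear equations in which $\dot r=\dot q-\langle a_2,\dot q\rangle a_2$. Let $R(t)=\max_{t'\le t}|r(t')-r^*|$. Then $|v-\bar v|\le T(R+\zeta)$ and $|\dot q|\le|v-\bar v|+C\dot\zeta$. Integration gives $R\le C\zeta+T^2(R+\zeta)$, so $R\le C\zeta$ for $t\ge t_z$. It follows that

$$|\dot q-(\dot\zeta\cos t)\,d_\theta|\le CT\zeta\le CT\dot\zeta .$$

By (18), we can fix $T$, independently of $\zeta$ and $\theta$, so that $\langle a_2,\dot q\rangle\ge0$, $\langle w,\dot q\rangle\ge0$, and no third facet is reached. Since $\langle a_1,\dot r\rangle=-\sigma\langle w,\dot q\rangle\le0$, the stress stays in the second facet. We have therefore constructed the motion, and $f(z)=\langle w,q(T;z)\rangle$.

Along it, $r=r^*-zu+q-y_1a_1-y_2a_2$, where $y_1(t)=\int_0^{\min(t,t_z)}\mu$. Hence $Q(t)=\langle w,q(t;z)-q(t;0)\rangle$ satisfies

$$\ddot Q+Q=gz-\sigma y_1,\qquad Q(0)=\dot Q(0)=0 .$$

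Put $k(t)=(1-\cos(T-t))\cos t$. Solving this equation gives

$$f(z)-f(0)=g\Big[k(0)z-\int_0^{t_z}\theta k\dot\zeta\,dt\Big]. \tag{20}$$

Choose $\ell\in(0,T)$ so that $k(0)/k(t)\le6/5$ on $[0,\ell]$. On that interval set

$$\theta(t)=\frac{k(0)}{k(t)}\cdot\frac{4-h'(\zeta(t))}{8}\in\Big[\frac38,\frac34\Big],$$

and extend $\theta$ to $\Omega$ with values in $[0,7/8]$. Then (20) becomes the identity in (19) for $0\le z\le\zeta(\ell)$, with $c=gk(0)/8$. The choice $\zeta(t)=t$ proves (a).

For (b), take $\zeta(t)=e^{-1/t}$ and $h(z)=\frac12z\sin\log z$, and extend $\theta$ smoothly past $\ell$. Each derivative of $\theta$ grows at most like a power of $1/t$. So $\mu$ and $p$ are $C^\infty$ on $\Omega$, while $h(z)/z$ has no limit at $0$. □

Theorem 3 applies, for example, to the yield set of a uniform beam with a plastic hinge at each end. Its stiffness matrix is proportional to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so in energy coordinates two of its four corners have $g=1/2$.

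## V. The Algorithm

We return to Assumptions 1–4. Let $\psi=\max_{1\le j\le m}f^j$, and let $z_0\in S$ be the initial design. We add a version of the level set hypothesis of [1].

**Assumption 5.** For some $\delta_0>0$, the set $S_0=\{z\in S\mid\psi(z)\le\max(0,\psi(z_0))\}$ is at distance greater than $2\delta_0$ from the complement of $S$. □

At the current design $z$, define

$$\Phi_z(u)=\begin{cases}\psi(u)-\psi(z)&\text{if }\psi(z)>0,\\ \max\{f^0(u)-f^0(z),\ \psi(u)\}&\text{if }\psi(z)\le0,\end{cases}\qquad\Theta_z=\Phi_z+2M\Gamma .$$

We usually omit the subscript. Note that $\Phi(z)=0$. By Theorem 1, both $\Theta+\Phi$ and $\Theta-\Phi$ are convex. One simulation at $u$, with the quadrature (8), gives $\Phi(u)$ and $\Theta(u)$. Simulations are taken to be exact.

Let $K\ge1$ be a Lipschitz constant for all $\Phi_z$ and $\Theta_z$. We write $\partial$ for the Clarke subdifferential [20], $\bar\nabla\Phi(u;\tau)$ for the vector of forward differences with step $\tau$ along the coordinate directions $e_1,\dots,e_n$, and

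$$\Delta_s\Theta(u)=\Theta(u+s)+\Theta(u-s)-2\Theta(u).$$

**Lemma 3.** Suppose that $\Theta\pm\Phi$ are convex on $S$, that $u$ is interior to $S$, and that $u\pm s\in S$. Then every $\xi\in\partial\Phi(u)$ satisfies

$$|\Phi(u+s)-\Phi(u)-\langle\xi,s\rangle|\le\Delta_s\Theta(u). \tag{21}$$

*Proof.* Let $U_\pm=(\Theta\pm\Phi)/2$. Then $\xi=\xi_+-\xi_-$ with $\xi_\pm\in\partial U_\pm(u)$. By convexity,

$$0\le U_\pm(u+s)-U_\pm(u)-\langle\xi_\pm,s\rangle\le\Delta_sU_\pm(u).$$

The two upper bounds add up to $\Delta_s\Theta(u)$. □

Thus second differences of $\Theta$ certify the accuracy of first differences of $\Phi$. To make them small, we use local variations to *increase* $\Theta$ minus a quadratic. This is a discrete form of the argument that a convex function is differentiable where a paraboloid touches it from above [21].

Given $\varepsilon\in(0,1]$ and $\delta\in(0,\delta_0]$, put

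$$N=\Big\lceil\frac{6K^2}{\varepsilon^2}\Big\rceil,\qquad\delta'=\frac\delta N,\qquad\rho=\frac{\varepsilon\delta'}{6K},\qquad\tau=\frac{\varepsilon\rho}{4K\sqrt n}.$$

**Subprocedure 1.** Input: a point $\hat u$. Output: a vector $g$.

*Step 0:* Set $u=\hat u$ and $\Lambda(\cdot)=\Theta(\cdot)-(K/\rho)|\cdot-\,\hat u|^2$.

*Step 1:* If one of the $2n$ points $u'=u\pm\tau e_l$ satisfies $\Lambda(u')\ge\Lambda(u)+K\tau^2/\rho$, replace $u$ by the first such point and repeat this step.

*Step 2:* Return $g=\bar\nabla\Phi(u;\tau)$, using the simulations from the last pass through Step 1. □

**Lemma 4.** Subprocedure 1 stops after at most $4nK^2/\varepsilon^2$ moves. Its final point satisfies $|u-\hat u|\le\rho$, and $|g-\xi|\le\varepsilon$ for every $\xi\in\partial\Phi(u)$.

*Proof.* With $a=|u-\hat u|$, every iterate satisfies

$$0\le\Lambda(u)-\Lambda(\hat u)\le Ka-Ka^2/\rho\le K\rho/4 .$$

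So $a\le\rho$, and there are at most $\rho^2/(4\tau^2)=4nK^2/\varepsilon^2$ moves. At the final point, adding the two failed tests for $e_l$ gives $\Delta_{\tau e_l}\Theta(u)\le4K\tau^2/\rho$. By (21), each component of $g-\xi$ is at most $4K\tau/\rho=\varepsilon/\sqrt n$ in absolute value. □

**Subprocedure 2.** Input: a unit vector $d$ with $\Phi(z+\delta d)>-\varepsilon\delta$. Output: a vector $g$.

*Step 1:* Among the points $u_l=z+l\delta'd$, $0\le l<N$, find the first that satisfies

$$\Delta_{\delta'd}\Theta(u_l)\le\varepsilon\delta',\qquad\Phi(u_l+\delta'd)-\Phi(u_l)\ge-2\varepsilon\delta'. \tag{22}$$

*Step 2:* Return the output of Subprocedure 1 with $\hat u=u_l$. □

**Lemma 5.** A point satisfying (22) exists, and the output satisfies $\langle g,d\rangle\ge-5\varepsilon$.

*Proof.* The nonnegative numbers $\Delta_{\delta'd}\Theta(u_l)$ have a telescoping sum, which is at most $2K\delta'$. So the first test fails for at most $2K/\varepsilon$ indices. If the second test failed for all the other indices, summing the increments of $\Phi$ would give

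$$-\varepsilon N<-2\varepsilon N+(K+2\varepsilon)\,2K/\varepsilon .$$

This contradicts the choice of $N$.

Let $u$ be the final point of Subprocedure 1, and let $\xi\in\partial\Phi(u)$. Replacing $u_l$ by $u$ changes the two left sides in (22) by at most $4K\rho$ and $2K\rho$. By (21), $\langle\xi,d\rangle\ge-3\varepsilon-6K\rho/\delta'=-4\varepsilon$. Lemma 4 completes the proof. □

The main algorithm alternates a coordinate search with spacer steps, as in [1]. Its direction-finding loop is that of [14, 16].

**The Algorithm**

*Data:* $z_0,\varepsilon,\delta$, and the constants $A,\gamma,M,K$.

*Step 0:* Set $z=z_0$.

*Step 1:* If one of the points $z'=z\pm\delta e_l$ satisfies $\Phi_z(z')\le-\varepsilon\delta$, replace $z$ by the first such point and repeat this step.

*Step 2:* Let $\mathcal G$ consist of the output of Subprocedure 1 with $\hat u=z$.

*Step 3:* Compute the vector $\bar g$ of least norm in $\operatorname{co}\mathcal G$. If $|\bar g|\le10\varepsilon$, stop. Otherwise set $d=-\bar g/|\bar g|$.

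*Step 4:* If $\Phi_z(z+\delta d)\le-\varepsilon\delta$, replace $z$ by $z+\delta d$ and go to Step 1.

*Step 5:* Add the output of Subprocedure 2 to $\mathcal G$ and go to Step 3. □

**Theorem 4.** Let Assumptions 1–5 hold, and put $D=\max(0,\psi(z_0))+\max_Sf^0-\min_Sf^0$. The algorithm stops after at most

$$C_0\,n^2\Big(\frac K\varepsilon\Big)^4\Big(1+\frac D{\delta\varepsilon}\Big) \tag{23}$$

simulations, where $C_0$ is an absolute constant. Its final point $z$ satisfies

$$\operatorname{dist}\Big(0,\ \operatorname{co}\bigcup_{|u-z|\le\delta}\partial\Phi_z(u)\Big)\le11\varepsilon. \tag{24}$$

Suppose also that $0\notin\partial\psi$ on $S_0\cap\{\psi\ge0\}$. Then the final point is feasible for all sufficiently small $\varepsilon$ and $\delta$. As $(\varepsilon,\delta)\to0$, every accumulation point $\hat z$ of the final points satisfies $0\in\partial f^0(\hat z)+\nu\,\partial\psi(\hat z)$ for some $\nu\ge0$ with $\nu\psi(\hat z)=0$.

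*Proof.* A move from an infeasible design lowers $\psi$ by at least $\varepsilon\delta$. A move from a feasible design keeps feasibility and lowers $f^0$ by at least $\varepsilon\delta$. So the iterates stay in $S_0$, and there are at most $1+D/(\delta\varepsilon)$ moves. All points used by the subprocedures and in their analysis lie within $2\delta$ of an iterate, and hence in the interior of $S$.

Consider a pass through Step 5. All vectors in $\mathcal G$ have norm at most $2K$, by Lemma 4. By Lemma 5, the new vector satisfies $\langle g,\bar g\rangle\le5\varepsilon|\bar g|\le|\bar g|^2/2$. Hence, for $0\le a\le1$,

$$|\bar g+a(g-\bar g)|^2\le(1-a)|\bar g|^2+16K^2a^2 .$$

The choice $a=|\bar g|^2/(32K^2)$ shows that $|\bar g|^{-2}$ increases by at least $1/(64K^2)$. So Step 5 is executed at most $1+K^2/\varepsilon^2$ times at any one design. Each call of a subprocedure uses $O(n^2K^2/\varepsilon^2)$ simulations. This proves (23).

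Each member of $\mathcal G$ is within $\varepsilon$ of a subgradient of $\Phi_z$ at a point within $\delta$ of $z$. This gives (24).

Finally, let $\varepsilon,\delta\to0$, and let the final points converge to $\hat z\in S_0$. We pass to the limit in (24), using the upper semicontinuity of $\partial$. If infinitely many final points were infeasible, we would obtain $\psi(\hat z)\ge0$ and $0\in\partial\psi(\hat z)$, which is excluded. Since $S_0$ is compact, the feasibility assertion follows.

At feasible points, $\partial\Phi_z\subset\operatorname{co}(\partial f^0\cup\partial\psi)$. Hence $0\in\operatorname{co}(\partial f^0(\hat z)\cup\partial\psi(\hat z))$, and the second set can be omitted if $\psi(\hat z)<0$. If $\psi(\hat z)=0$, the weight on $\partial f^0(\hat z)$ is positive, because $0\notin\partial\psi(\hat z)$. □

## VI. Scaling

In [1] the difference step is chosen by the rule of Curtis and Reid [22], which balances rounding error against a truncation error proportional to the step. Example (2) rules out a uniform pointwise bound of this form. The bound does hold in the mean, however many yield events occur.

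**Proposition 1.** Let Assumptions 1–4 hold. Let $f$ be $\psi$ or one of the $f^j$, and let $K$ be a Lipschitz constant of $\Theta=f+2M\Gamma$. Let $Q$ be a cube of side $\ell$, parallel to the axes, whose closed $\tau$-neighborhood lies in $S$. Then, for each $l$,

$$\frac1{\ell^n}\int_Q\left|\frac{f(z+\tau e_l)-f(z)}\tau-\frac{\partial f}{\partial z_l}(z)\right|dz\le\frac{2K\tau}\ell. \tag{25}$$

*Proof.* Let $a(z)=(\Theta(z+\tau e_l)-\Theta(z))/\tau$, so that $|a|\le K$. By (21), the integrand is at most $a(z)-a(z-\tau e_l)$ almost everywhere. Along a segment parallel to $e_l$, the integral of this difference reduces to two integrals of $a$ over intervals of length $\tau$. It is therefore at most $2K\tau$. □

If each function value carries an error of at most $\epsilon_r$, the mean error is at most $2K\tau/\ell+2\epsilon_r/\tau$. The step $\tau=\sqrt{\epsilon_r\ell/K}$ makes this $4\sqrt{K\epsilon_r/\ell}$, which has the same order in $\epsilon_r$ as for a smooth function.

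For the structure of Theorem 3, no error bound that depends only on the size of the load can tend to zero with $\tau$. Given $\tau$, let $h$ in (19) be the sawtooth with period $\tau$ and slopes $\pm1$. The forward difference is then identically $4c$, whereas $f'$ equals $3c$ or $5c$ almost everywhere.

## VII. Conclusions

The differentiability assumed in [1] fails for hysteretic structures. When the yield set has no obtuse corner, it can be replaced by an explicit decomposition into convex functions, with bounds that are uniform over ground motions of a given peak velocity. The decomposition justifies difference formulas in the mean and supports a deterministic algorithm that uses simulations only. For the model (17), the condition on corners is also necessary.

The results have limits. The constants in Theorem 1 depend on the structure and may grow rapidly with $T$, and the algorithm must be given valid values for them. We do not claim that the exponents in (23) are optimal. Peaks of stresses and accelerations generally violate Assumption 4 and are not covered, although Theorem 1(c) applies to the stresses at each fixed time.

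## Appendix A

*Proof of Lemma 1.* Fix $x^*\in X\cap Y$. Let $J=J_0(x^*)$ and $G^*=(G_{ij}(x^*))_{i,j\in J}$. By Assumption 3, $G^*$ is a nonsingular M-matrix, so its inverse has nonnegative entries [23, Chapter 6]. On $J$, define the positive vectors $\alpha=2(G^*)^{-1}\mathbf 1$ and $\beta=2(G^*)^{-\mathsf T}\mathbf 1$. Outside $J$, put $\alpha_j=1$ and $\beta_j=0$.

For some $\eta^*>0$ we have $J_{\eta^*}(x)\subset J$ near $x^*$. By continuity, (5) holds near $x^*$ with these constant weights, for every $\eta\le\eta^*$. Cover $X\cap Y$ by finitely many such neighborhoods, and take the least $\eta^*$. The inequalities (5) are linear in the weights, so a smooth partition of unity gives the required functions.

By compactness, it suffices to prove (6) near $x^*$. The assertion is vacuous if $i\notin J$. It is immediate if $j\notin J$, since $|c_j|$ is then bounded away from zero.

Suppose that $i,j\in J$. As $G^*$ is nonsingular, the functions $c_l$, $l\in J$, form part of a $C^1$ coordinate system near $x^*$. Given $x\in X$ with $c_i(x)=0$, change its $c_j$-coordinate to zero and keep the others. The resulting point $x'$ lies in $X$, has both $i$ and $j$ active, and satisfies $|x-x'|\le C|c_j(x)|$. Since $G_{ij}(x')\le0$ and $G_{ij}$ is Lipschitz, (6) follows. □

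*Proof of Lemma 2.* For almost every $t$, every active $c_i(x(t))$ has zero derivative. At such a time, let $i$ maximize $\lambda_i/\alpha_i$. If $\lambda_i>0$, then $i$ is active, and the first inequality in (5) gives

$$\langle\nabla c_i,F\rangle=\sum_jG_{ij}\lambda_j\ge\lambda_i/\alpha_i .$$

So the multipliers are bounded, and so is $\dot x$.

The rest is a weighted form of the standard variation estimate for the scalar play operator [24]. Put

$$a=|x-\tilde x|,\qquad u_i=c_i(x)-c_i(\tilde x),\qquad\mu_i=\lambda_i-\tilde\lambda_i .$$

Then $|\dot u_i+\sum_jG_{ij}(x)\mu_j|\le Ca$. If $u_i>0$, then $\tilde\lambda_i=0$ and $\mu_i\ge0$. Similarly, $u_i<0$ implies $\mu_i\le0$. On the set where $u_i=0$, we have $\dot u_i=0$ almost everywhere. In all three cases,

$$\frac d{dt}|u_i|+G_{ii}|\mu_i|\le\sum_{j\ne i}|G_{ij}||\mu_j|+Ca. \tag{A1}$$

If $j\notin J_\eta(x)$ and $\mu_j\ne0$, then $c_j(\tilde x)=0$ while $c_j(x)<-\eta$. In that case $a\ge\eta/C$, and so $|\mu_j|\le Ca$.

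Let $V=\sum_i\beta_i(x)|u_i|$. Multiply (A1) by $\beta_i$ and sum over $i$. Use the second inequality in (5) for the indices in $J_\eta(x)$, and the preceding bound for the others. Since $\beta_i(x(t))$ is Lipschitz in $t$ and $|u_i|\le Ca$, we obtain

$$\dot V+\|\mu\|_1\le Ca. \tag{A2}$$

By (3), $\dot a\le Ca+C_3\|\mu\|_1$ for some constant $C_3$. Thus $\frac d{dt}(a+C_3V)\le Ca$. As $0\le V\le Ca$, Gronwall's inequality gives $a(t)\le Ca(0)\le C|z-\tilde z|$. Integrating (A2) then gives the bound on $\int_0^T\|\mu\|_1$. □
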